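# Which Menus Elicit Dynamic Beliefs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral expert learns privately, over $T\ge2$ dates, about an outcome in a compact metrizable space with at least two points. Chambers and Lambert showed that he has strict incentives to reveal his beliefs, including beliefs about his future beliefs, if his reports are used to choose from a hidden nested menu drawn with full support from all finite menus. Which of those menus are needed? We answer this for every class of menu shapes closed under deleting options. The class supports a strategyproof protocol of this kind if and only if it contains one of $T-1$ explicit families, and then every distribution with full support on the class works. In particular, choices can be made binary at the first date and at any one later date, but the number of options cannot be bounded at two later dates. If each private signal takes at most $s$ values and $T\ge3$ is fixed, the least possible size of the largest menu is $(1+o(1))(\log_2 s)^{T-2}$ terminal nodes as $s\to\infty$.

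## 1 Introduction

A strictly proper scoring rule rewards an expert for stating his probability assessment of an outcome. Someone who can postpone a decision also wants to know what the expert expects to learn, and when. Chambers and Lambert (2014, 2021) showed how to elicit this information. The administrator secretly draws a menu of menus of … of securities, and at each date she selects the option that is best according to the expert's report. Their main theorem says that honesty is a strict best response at every date if the draw has full support on *all* finite menus. This hypothesis requires arbitrarily many options at every date.

We ask the following question. *Exactly which restrictions on the shape of the menus are compatible with strict incentives?*

Suppose, for instance, that Carol hires Dan to forecast Thursday's rain, with reports on Monday, Tuesday and Wednesday. She would like the hidden problem to consist of three binary choices. Then there are two different accounts of how Dan will learn that always earn him the same payment. She can repair the protocol by allowing long menus on Tuesday only, or on Wednesday only. If Dan reports on ten days, however, she needs arbitrarily long menus on eight of the last nine. She may choose the exception freely.

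Theorem 1 gives the general answer. It replaces the full-support hypothesis by a necessary and sufficient condition on any class of shapes closed under deleting options. There are exactly $T-1$ minimal classes that work. The existence theorem of Chambers and Lambert is the case in which every shape is allowed. When the condition fails, a single pair of finite probability trees defeats every randomization over the class.

We then suppose that each of the expert's signals takes at most $s$ values, with no other restriction on his beliefs and none on his reports. Bounded menus now suffice. Although his tree can have $s^{T-1}$ final posteriors, Theorem 2 shows that, for fixed $T\ge3$, the optimal menu size is asymptotic to $(\log_2s)^{T-2}$. All of our lower bounds concern the randomized menu protocols just described.

Section 2 works out the example. Section 3 gives the model, and Section 4 proves the characterization. Section 5 treats finitely many signals. Section 6 discusses earlier work, and Section 7 concludes. Two proofs are deferred to the Appendix.

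## 2 A simple example: three instruments

There are three equally likely weather regimes, with rain probabilities $c_1=1/6$, $c_2=1/2$ and $c_3=5/6$. Each regime has its own instrument. On Tuesday, Dan learns which instruments work; write $z_i=1$ if instrument $i$ works and $z_i=0$ otherwise. On Wednesday he learns the regime $i$. If its instrument works, his forecast moves to $c_i-1/6$ or $c_i+1/6$ with equal probability. Otherwise it is $c_i$.

Consider two Monday beliefs. Under $p$, the vector $z$ is uniform on the four vectors with an even sum. Under $q$, it is uniform on the four with an odd sum.

The value of a Wednesday menu of two securities has at most one kink as a function of the forecast. Its expected value on Tuesday therefore depends on at most one $z_i$. The value of a Tuesday menu of two such menus depends on at most two of the $z_i$. But any two of them are independent fair coins under both $p$ and $q$. So Carol makes the same Monday choice after either report, however she draws her binary menus.

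Now let $x\in\{0,1\}$ indicate rain, and let option $i$ be the right to take the payoff $x-c_i$ on Wednesday. After deducting a suitable fixed fee, its Tuesday value is $z_i/36$. Carol has two ways to distinguish $p$ from $q$.

- She can offer a Tuesday choice among the three options. This is worth $\mathsf E\max_i z_i/36$, which is $3/144$ under $p$ and $4/144$ under $q$.
- She can bundle the options into one Wednesday menu of four securities, and offer a binary Tuesday choice between the bundle and the sure payment $1/36$. This is worth $7/144$ under $p$ and $6/144$ under $q$.

Theorem 1 shows that, with three dates, every successful class of shapes contains arbitrarily large versions of one of these two designs.

## 3 Model

The expert reports at dates $1,\dots,T$, where $T\ge2$. The outcome is revealed at $T+1$. It lies in a compact metrizable space $\mathcal X$ with at least two points. Let $\Delta^0=\mathcal X$, and let $\Delta^k$ be the space of Borel probability measures on $\Delta^{k-1}$ with the weak-* topology. Each $\Delta^k$ is compact and metrizable. Its elements are *trees of order $k$*. Outcomes count as *finite* trees, and a tree of positive order is finite if it is supported on finitely many finite trees.

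At date $t$ the expert holds a belief $p_t\in\Delta^{T-t+1}$. Given his history, $p_{t+1}$ has distribution $p_t$, where $p_{T+1}$ is the outcome $x$. His report $q_t\in\Delta^{T-t+1}$ may depend measurably on his history. A *protocol* is a bounded measurable payoff rule $\Pi(q_1,\dots,q_T,x)$, and he maximizes its expectation.

**Definition 1.** A protocol is *strategyproof* if the following holds at every date, for every current belief, and after any earlier reports: reporting truthfully from then on is optimal, and every continuation that begins with a false report is strictly worse.

**Menus.** A *security*, or menu of order $0$, is a continuous function $S:\mathcal X\to\mathbb R$. A *menu of order $k$* is a nonempty finite set of menus of order $k-1$. Its *submenus* are its elements, their elements, and so on. A menu $M$ of order $k$ has a value function $v_M$ on $\Delta^k$, defined by
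$$v_S=S,\qquad L_N(p)=\int v_N\,dp,\qquad v_M(p)=\max_{N\in M}L_N(p).$$
Each $L_N$ is continuous and affine, so $v_M$ is continuous and convex for $k\ge1$. We also apply $L_N$ to signed measures. We say that $N$ *separates* $p$ and $q$ if $L_N(p)\ne L_N(q)$.

A number $c$ also denotes the menu, of any order, that offers no choices and pays $c$. For $\alpha>0$, the menu $\alpha M+\beta$ is obtained by transforming every security, and has value $\alpha v_M+\beta$. The recursively defined sum $M+M'=\{N+N':N\in M,\ N'\in M'\}$ has value $v_M+v_{M'}$.

Securities carry the uniform metric and menus the iterated Hausdorff metric $d$. These spaces are separable, and $|v_M-v_{M'}|\le d(M,M')$ by induction.

**Randomized menu protocols.** Let $\xi$ be a probability measure on menus of order $T$ with payoffs in $[0,1]$. The administrator secretly draws $M_1$ from $\xi$. At date $t$ she secretly selects an element $M_{t+1}$ of $M_t$ that maximizes $L_N(q_t)$ over $N\in M_t$, breaking ties uniformly. The expert receives $M_{T+1}(x)$. Averaging over her randomization gives a payoff rule $\Pi_\xi$, which is measurable (Chambers and Lambert, 2014, Lemma 3).

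**Shapes.** A *shape of order $k$* is a finite rooted tree, up to isomorphism, whose leaves all have depth $k$. The shape of a security is a single node. The shape of a menu is a root with the shapes of its elements attached. The *size* of a menu is the number of leaves of its shape. A shape *contains* another of the same order if the second is obtained from it by deleting branches. A menu contains a shape if its own shape does.

**Definition 2.** A *format* is a nonempty set $\mathcal F$ of shapes of order $T$ that includes every shape contained in one of its members. We write $\mathcal M(\mathcal F)$ for the set of menus with shape in $\mathcal F$ and payoffs in $[0,1]$.

For example, *caps* $m_1,\dots,m_T\in\{2,3,\dots,\infty\}$ define the format in which every date-$t$ menu, that is, every menu of order $T-t+1$, has at most $m_t$ elements. Formats can also express restrictions that vary from branch to branch.

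## 4 Main results

Let $P_k$ be the path of order $k$, which is the shape of a sure payment. Let $R^n_k$ be the complete $n$-ary shape of order $k$. For $1\le j\le T-1$ and $n\ge2$, define:

- $C^n_{j,j}$ is a root with two branches, $R^n_{j-1}$ and $P_{j-1}$.
- For $k>j$, $C^n_{k,j}$ is a root with $n$ branches, each equal to $C^n_{k-1,j}$.
- $B^n_j$ is a root with two branches, $C^n_{T-1,j}$ and $P_{T-1}$.

In a menu of shape $B_j^n$, the choice at date $1$ and at date $T-j+1$ is whether to continue or to take a sure payment. As long as one continues, there are $n$ options at each other date.

**Theorem 1.** *For every format $\mathcal F$, the following are equivalent.*

1. *$\Pi_\xi$ is strategyproof for some $\xi$ concentrated on $\mathcal M(\mathcal F)$.*
2. *$\Pi_\xi$ is strategyproof for every $\xi$ whose support contains $\mathcal M(\mathcal F)$.*
3. *There is $j\in\{1,\dots,T-1\}$ such that $B^n_j\in\mathcal F$ for all $n$.*

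*If these conditions fail, there are distinct finite trees $p,q\in\Delta^T$ such that $\Pi_\xi(p,\cdot)=\Pi_\xi(q,\cdot)$ for every $\xi$ concentrated on $\mathcal M(\mathcal F)$.*

The family $(B_j^n)_n$ is binary at dates $1$ and $T-j+1$ and unbounded at all others. Thus none of the $T-1$ families is redundant, and we obtain the following.

**Corollary 1.** *A strategyproof randomized menu protocol with caps $m_1,\dots,m_T\ge2$ exists if and only if at most one of $m_2,\dots,m_T$ is finite.*

The intuition is as follows. To identify a belief, we must recover the joint distribution of tomorrow's values of many menus. As in Section 2, we can offer these menus side by side, or bundle them and offer a binary choice. Bundling is possible when all later menus are unrestricted. But once some date has few options, a menu can respond to only a few of certain changes in information, and long menus at earlier dates do not remove this limitation. Bundling can therefore be used only once.

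We begin by reducing incentives to separation. Given a menu $N$ of order less than $T$ with payoffs in $[0,1]$, and $c\in[0,1]$, the *test menu* $W(N,c)$ is $\{N,c\}$ enclosed in enough singleton menus to have order $T$. The next lemma is essentially the randomization argument of Chambers and Lambert.

**Lemma 1.** *Under $\Pi_\xi$, truthful continuation is always optimal. Fix a date $t$, any earlier reports, and $p,q\in\Delta^{T-t+1}$.*

*(a) Suppose $N$ separates $p$ and $q$, $c=(L_N(p)+L_N(q))/2$, and $W(N,c)$ is in the support of $\xi$. Then reporting $q$ with belief $p$ is strictly suboptimal.*

*(b) Suppose that, almost surely, no submenu of $M_1$ of order $T-t$ separates $p$ and $q$. Then reporting $q$ with belief $p$, and truthfully afterwards, is optimal.*

*Proof.* The distribution of $M_t$ depends only on the earlier reports. Conditional on $M_t$, backward induction shows that every continuation earns at most $v_{M_t}(p)$, and truthful continuation earns exactly this amount. The best continuation that starts with $q$ therefore loses
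$$\mathsf E\big[v_{M_t}(p)-L_{M_{t+1}}(p)\big],$$
where $M_{t+1}$ is selected using $q$. The integrand is nonnegative, and it vanishes in case (b).

For (a), let $\gamma=|L_N(p)-c|>0$. Label $\{N,c\}=\{A,A'\}$ so that $A$ is better by $\gamma$ under $p$ and $A'$ is better by $\gamma$ under $q$. With positive probability, $d(M_1,W(N,c))<\gamma/3$. Every element of a menu within $\gamma/3$ of a singleton is within $\gamma/3$ of that singleton's element. Hence $d(M_t,\{A,A'\})<\gamma/3$ on this event, whatever the earlier reports. Each element of $M_t$ is then within $\gamma/3$ of $A$ or of $A'$, and both cases occur. The report $q$ selects an element near $A'$ and loses at least $\gamma/3$. ∎

### 4.1 Formats that elicit beliefs

We use three standard ways to recover a distribution. The proof is in Appendix A.1.

**Lemma 2.** *Let $Y_1,\dots,Y_a$ be bounded random variables.*

*(a) The numbers $\mathsf E\max\{Y_1,c\}$, $c\in\mathbb R$, determine the law of $Y_1$.*

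*(b) The laws of $\sum_i\alpha_iY_i$, with all $\alpha_i>0$, determine the joint law.*

*(c) If $a\ge2$, the numbers $\mathsf E\max_i(\alpha_iY_i+\beta_i)$, with $\alpha_i>0$ and $\beta_i\in\mathbb R$, determine the joint law.*

Call a class of menus of order $k-1$ *separating* if any two distinct trees of order $k$ are separated by one of its members.

**Lemma 3.** *Let $\mathcal N$ be a separating class of order $k-1$, closed under $N\mapsto\alpha N+\beta$ for $\alpha>0$.*

*(a) The nonempty finite subsets of $\mathcal N$ form a separating class.*

*(b) If $\mathcal N$ is also closed under sums, the menus $\{N,c\}$, with $N\in\mathcal N$ and $c\in\mathbb R$, form a separating class.*

*Proof.* Suppose the proposed class does not separate $p,q\in\Delta^{k+1}$. Regard the functions $L_N$, $N\in\mathcal N$, as random variables on $\Delta^k$. Any finite collection of them has the same joint law under $p$ and $q$. In case (a), this is Lemma 2(c). In case (b), every positive combination of them is again some $L_N$, so it follows from Lemma 2(a) and (b).

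Thus $p$ and $q$ agree on all polynomials in the $L_N$. The $L_N$ separate the points of $\Delta^k$, so these polynomials are dense in $C(\Delta^k)$ by the Stone–Weierstrass theorem. Hence $p=q$. ∎

*Proof of Theorem 1, (3) ⇒ (2) ⇒ (1).* Fix $j$ as in (3). Define classes $\mathcal N_0,\dots,\mathcal N_{T-1}$ as follows.

- For $k<j$, $\mathcal N_k$ consists of all menus of order $k$.
- $\mathcal N_j$ consists of the menus $\{N\}$ and $\{N,c\}$ with $N\in\mathcal N_{j-1}$.
- For $k>j$, $\mathcal N_k$ consists of all nonempty finite subsets of $\mathcal N_{k-1}$.

Each class contains the constants and is closed under positive affine transformations. The securities are separating. By induction every $\mathcal N_k$ is separating, using Lemma 3(b) at order $j$ and Lemma 3(a) at the other orders.

Given distinct $p,q\in\Delta^k$ with $1\le k\le T$, choose $N\in\mathcal N_{k-1}$ separating them, rescaled to have payoffs in $[0,1]$. The shape of each $W(N,c)$ is contained in $B_j^n$ for large $n$, so $W(N,c)\in\mathcal M(\mathcal F)$. Lemma 1(a) gives (2). To obtain (1) from (2), let $\xi$ put positive mass on each point of a countable dense subset of $\mathcal M(\mathcal F)$, and no mass elsewhere. ∎

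### 4.2 Formats that do not

A *segment of order $k\ge1$* is a line segment $[a,b]\subset\Delta^k$ whose endpoints are distinct finite trees. Its *spread* is the signed measure
$$\eta=\tfrac12\delta_a+\tfrac12\delta_b-\delta_{(a+b)/2}.$$
By convexity, $L_N(\eta)\ge0$ for every menu $N$ of order $k$. We say that $N$ *notices* the segment if $L_N(\eta)>0$. A maximum of $n$ affine functions on a segment has at most $n-1$ kinks, which gives:

> **(K)** If $v_N$ is a maximum of at most $n$ affine functions on a segment, and the segment is cut into pieces, then $N$ notices at most $n-1$ pieces.

Given segments $[a_i,b_i]$ of order $k$ with spreads $\eta_i$, for $1\le i\le r$, define finite trees of order $k+1$ by
$$y_0=\frac1{2r}\sum_{i=1}^r(\delta_{a_i}+\delta_{b_i}),\qquad y_i=y_0-\frac{\eta_i}{r}.\tag{4.1}$$
Then $y_i\ne y_0$, and every menu $N$ of order $k$ satisfies
$$L_N(y_i)\le L_N(y_0),\quad\text{with equality unless $N$ notices }[a_i,b_i].\tag{4.2}$$

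The next lemma shows that a shortage of options has effects at all earlier dates.

**Lemma 4.** *Let $k\ge1$, $n\ge2$ and $0<\varepsilon<1$. There is a finite list of at least two segments of order $k$ such that every menu of order $k$ not containing $R_k^n$ notices at most a fraction $\varepsilon$ of them.*

*Proof.* For $k=1$, such a menu has fewer than $n$ elements. Cut any segment into at least $n/\varepsilon$ pieces and apply (K).

For $k>1$, take a list of $r$ segments for order $k-1$ and fraction $\varepsilon/2$. Form $y_0,\dots,y_r$ by (4.1), and cut each $[y_i,y_0]$ into $h\ge2n/\varepsilon$ pieces. These $rh$ pieces form the new list.

Suppose $M$ does not contain $R^n_k$. At most $n-1$ of its elements contain $R_{k-1}^n$. Let $M'$ consist of the other elements. If $M'$ is nonempty, choose $N^*\in M'$ maximizing $L_N(y_0)$. This menu notices at most $\varepsilon r/2$ of the original segments. If it does not notice the $i$th, then (4.2) gives
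$$L_N(y)\le L_N(y_0)\le L_{N^*}(y_0)=L_{N^*}(y)\qquad\text{for all }N\in M',\ y\in[y_i,y_0].$$
So on that segment all of $M'$ can be replaced by $N^*$.

Whether or not $M'$ is empty, $v_M$ is therefore a maximum of at most $n$ affine functions on all but at most $\varepsilon r/2$ of the segments $[y_i,y_0]$. By (K), $M$ notices at most $\varepsilon rh/2+r(n-1)\le\varepsilon rh$ pieces. ∎

Next we generalize the even and odd beliefs of Section 2. A *contrast* on $\Delta^k$, $k\ge1$, is a nonzero signed measure of total mass zero, supported on finitely many finite trees. Every contrast is a positive multiple of $p-q$ for distinct finite trees $p,q\in\Delta^{k+1}$.

For contrasts $\sigma_1,\dots,\sigma_r$ on $\Delta^k$, let $\operatorname{mix}(\sigma_1,\dots,\sigma_r)$ be the image of their product under $(z_1,\dots,z_r)\mapsto\frac1r\sum_i z_i$. This is again a contrast. To see that it is nonzero, choose a linear functional that is injective on each of the finite supports. The average of its $r$ maximizers arises from only one tuple, so it has nonzero mass.

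Given $r\ge2$ pairs $p_i\ne q_i$ of finite trees of order $k\ge1$, choose $z_i\in\{p_i,q_i\}$ independently and uniformly. The *parity trees* $p,q\in\Delta^{k+1}$ are the laws of $\frac1r\sum_i z_i$ conditional on an even and an odd number of choices $q_i$, respectively. Each has at most $2^{r-1}$ atoms.

**Lemma 5.** *The parity trees are distinct. If a menu $M$ separates them, then $M$ has at least two elements, and for every $i$ some element of $M$ separates $p_i$ and $q_i$.*

*Proof.* We have $2^{r-1}(p-q)=\operatorname{mix}(\delta_{p_1}-\delta_{q_1},\dots,\delta_{p_r}-\delta_{q_r})\ne0$. Also,
$$v_M\Big(\frac1r\sum_i z_i\Big)=\max_{N\in M}\frac1r\sum_iL_N(z_i).$$
Any $r-1$ of the choices have the same joint law under either parity. If no element separates $p_i$ and $q_i$, the displayed expression does not depend on the $i$th choice. If $M$ is a singleton, it is a sum of functions of one choice each. In both cases its two conditional expectations agree. ∎

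Fix $n\ge2$. Call a menu of order $k\in\{1,\dots,T-1\}$ *poor* if it contains none of $C^n_{k,1},\dots,C^n_{k,k}$.

**Lemma 6.** *For each such $k$ there is a contrast $\sigma_k$ on $\Delta^k$ with $L_M(\sigma_k)=0$ for every poor menu $M$ of order $k$.*

*Proof.* A poor menu of order $1$ is a singleton, so any spread serves as $\sigma_1$.

Let $k>1$, and let $w$ be the number of atoms of $\sigma_{k-1}$. Apply Lemma 4 at order $k-1$ with $\varepsilon=1/(2knw)$, and let $\eta_1,\dots,\eta_r$ be the spreads of the resulting segments. Put $\theta_i=\operatorname{mix}(\eta_i,\sigma_{k-1})$, and write it as a positive multiple of $p_i-q_i$. Let $p,q$ be the parity trees of these pairs, and set $\sigma_k=p-q$.

For a menu $N$ of order $k-1$ and $y\in\Delta^{k-1}$, define
$$N^y=\big\{\tfrac12A+\tfrac12L_A(y):A\in N\big\}.$$
Its shape is contained in that of $N$, and $v_{N^y}(z)=v_N((z+y)/2)$. Therefore
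$$L_N(\theta_i)=\sum_z\eta_i(\{z\})\,L_{N^z}(\sigma_{k-1})=\sum_y\sigma_{k-1}(\{y\})\,L_{N^y}(\eta_i).$$
If $N$ is poor, the first sum vanishes for every $i$. If $N$ does not contain $R^n_{k-1}$, the second sum is nonzero for at most $w\varepsilon r$ indices $i$.

Now let $M$ be poor of order $k$. If it is a singleton, Lemma 5 gives $L_M(\sigma_k)=0$. Otherwise none of its elements contains $R^n_{k-1}$, since $M$ does not contain $C^n_{k,k}$. For each $j<k$, fewer than $n$ of its elements contain $C^n_{k-1,j}$, since $M$ does not contain $C^n_{k,j}$. Thus fewer than $kn$ elements fail to be poor. Altogether, the elements of $M$ separate at most $knw\varepsilon r=r/2$ of the pairs $(p_i,q_i)$. Lemma 5 again gives $L_M(\sigma_k)=0$. ∎

*End of the proof of Theorem 1.* Suppose (3) fails. The shapes $B_j^n$ increase with $n$, and $\mathcal F$ is closed under containment. So there is one $n$ such that no member of $\mathcal F$ contains any of $B_1^n,\dots,B^n_{T-1}$. Each menu in $\mathcal M(\mathcal F)$ is then either a singleton or has only poor elements.

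Write $\sigma_{T-1}$ as a positive multiple of $p-q$, with distinct finite trees $p,q\in\Delta^T$. By Lemma 6, the reports $p$ and $q$ give the same set of maximizers in every menu of $\mathcal M(\mathcal F)$. Hence $\Pi_\xi(p,\cdot)=\Pi_\xi(q,\cdot)$ for every $\xi$ concentrated on that set, and (1) fails. ∎

## 5 Extension: Finitely many signals

The counterexamples above use more signals as the menus grow. We now quantify this relation.

Let $\Delta^1_s=\Delta^1$. For $k\ge2$, let $\Delta^k_s$ consist of the trees supported on at most $s$ points of $\Delta_s^{k-1}$. These are the beliefs of an expert who, at each of the dates $2,\dots,T$, receives a signal with at most $s$ possible values.

**Definition 3.** A protocol is *$s$-strategyproof* if it satisfies Definition 1 whenever the current belief lies in $\Delta_s^{T-t+1}$. Reports remain unrestricted.

**Proposition 1.** *Let $T\ge3$, and let $m_1,\dots,m_T\ge2$ be finite caps.*

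*(a) Suppose $s<2^{m_{T-1}(m_T-1)}$ and $s<2^{m_t}$ for $2\le t\le T-2$. Then some $s$-strategyproof randomized menu protocol respects the caps and uses only menus of size at most $1+m_2\cdots m_T$.*

*(b) Suppose $s\ge9$ and $s\ge2^{m_t(m_u-1)}$ for some $2\le t<u\le T$. Then no $s$-strategyproof randomized menu protocol respects the caps.*

*Proof.* See Appendix A.2. ∎

For $s\ge9$, this gives exact thresholds in two cases. If $T=3$, elicitation is possible exactly when $m_2(m_3-1)>\log_2s$. If $m_T=2$, it is possible exactly when $m_t>\log_2s$ for all $2\le t\le T-1$.

Our second theorem optimizes over all shapes. Let $\kappa_T(s)$ be the least integer $K$ such that some $s$-strategyproof randomized menu protocol almost surely draws a menu of size at most $K$.

**Theorem 2.** *Let $T\ge3$ and $s\ge4$. Let $\ell=\lfloor\log_2s\rfloor+1$, and let $r$ be the largest integer with $r2^{r-1}\le s$. Then*
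$$r^{T-2}<\kappa_T(s)\le(\ell+3)\,\ell^{T-3}+1.$$
*In particular, for fixed $T$, $\kappa_T(s)=(1+o(1))(\log_2s)^{T-2}$ as $s\to\infty$.*

The lower bound nests the example of Section 2 inside itself. Each level of nesting multiplies the number of kinks that a menu must have by $r$.

*Proof.* For the upper bound, apply Proposition 1(a) with $m_1=m_{T-1}=2$, $m_T=\lceil\ell/2\rceil+1$, and all other caps equal to $\ell$.

For the lower bound, note that $r\ge2$. Cut a segment of order $1$ into $r^{T-2}$ pieces $[a_w,b_w]$, indexed by the words $w$ of length $T-2$ over $\{1,\dots,r\}$. For these words put
$$p_w=\tfrac12\delta_{a_w}+\tfrac12\delta_{b_w},\qquad q_w=\delta_{(a_w+b_w)/2}.$$
For each shorter word $w$, recursively let $p_w,q_w$ be the parity trees of the pairs $(p_{wi},q_{wi})$, $1\le i\le r$. The empty word gives distinct trees $p,q\in\Delta^T$.

Every $p_w$ and $q_w$ has at most $2^{r-1}$ atoms. For the shorter words, each atom is an average of $r$ trees from the preceding stage, so it has at most $r2^{r-1}\le s$ atoms, all of them atoms of those trees. By induction, $p,q\in\Delta_s^T$.

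If the protocol is $s$-strategyproof, Lemma 1(b) shows that with positive probability $M_1$ has an element $N$ separating $p$ and $q$. Repeated use of Lemma 5 shows that each of the $r^{T-2}$ pieces is noticed by some submenu of $N$ of order $1$. By (K), such a submenu with $b$ securities notices at most $b-1$ pieces. So $N$ has size greater than $r^{T-2}$.

Finally, $r2^{r-1}\le s<(r+1)2^r$ implies $r/\log_2s\to1$. ∎

Both $p$ and $q$ lie in $\Delta_s^T$, so the lower bound also holds if reports are restricted to trees with at most $s$ signals.

## 6 Related literature

Savage (1971) and Gneiting and Raftery (2007) develop the static theory of scoring rules. Paying for a randomly selected decision goes back to Allais (1953) and Becker, DeGroot and Marschak (1964).

The closest work is Chambers and Lambert (2014, 2021). The model, the randomized menu protocols, the test menus of Lemma 1, and the use of menu sums with the Stone–Weierstrass theorem are theirs. For $T=2$ and finitely many outcomes, they show that a choice between a sure payment and two securities suffices (2014, Proposition 4). Their general proof also uses only binary choices at the first date. As we recall it, the published version further studies a small protocol with two interim dates, which works under a restriction on beliefs and can fail without it. We therefore do not claim the observation that small menus can fail. Our contributions are the characterization of all formats at every horizon and the size bounds of Section 5. We do not address their approximation theorem or their continuous-time extension.

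Karni (2020) gives another mechanism for eliciting second-order beliefs and subjective information structures. Dillenberger, Lleras, Sadowski and Takeoka (2014) and Lu (2016) identify private information from preferences over menus and from random choice, respectively. Azrieli, Chambers and Healy (2021) and Kumar (2026) characterize which features of a static preference can be elicited through menu choices.

Several of our tools are classical. Lemma 2(b) is a form of the theorem of Cramér and Wold (1936). Lemma 2(c) uses the fact, familiar from discrete choice, that the derivatives of an expected maximum are choice probabilities (McFadden, 1981). Parity trees adapt the switching configurations of tomography. For the general problem of recovering a measure from its projections, see Bélisle, Massé and Ransford (1997). Lemma 7 in the Appendix is a version for measures of the support bound for null designs of Frankl and Pach (1983).

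## 7 Conclusion

To elicit unrestricted dynamic beliefs by a randomized menu protocol, a format must contain one of $T-1$ families of shapes, and any one of them is enough. With at most $s$ values per signal and a fixed horizon $T\ge3$, the optimal menu size is asymptotic to $(\log_2s)^{T-2}$.

We leave open the best *common* cap $m$ on all dates when $T\ge4$. The proof of Theorem 2 shows that $m\ge(1-o(1))(\log_2s)^{(T-2)/(T-1)}$ is necessary, while Proposition 1 shows that $m=\lfloor\log_2s\rfloor+1$ is sufficient. Menus with chance moves between choices lie outside our model.

## A Appendix: Additional proofs

### A.1 Proof of Lemma 2

For (a), the right derivative in $c$ is $\mathsf P(Y_1\le c)$.

The moment generating function of a bounded random vector is entire. Its values on any nonempty open subset of $\mathbb R^a$ therefore determine the joint law. This proves (b).

For (c), the right derivative in $\beta_1$ is
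$$\mathsf P\big(\alpha_iY_i-\alpha_1Y_1\le\beta_1-\beta_i\text{ for all }i\ge2\big).$$
We thus know the joint law of these differences, and hence the law of their sum $\sum_{i\ge2}\alpha_iY_i-(a-1)\alpha_1Y_1$. Varying $\alpha$ gives the moment generating function on an open orthant. ∎

### A.2 Proof of Proposition 1

**Lemma 7.** *Let $p,q$ be probability measures on a compact metrizable space $Z$, where $p$ is supported on fewer than $2^r$ points. Let $\mathcal H$ be a family of continuous real functions that separates each atom of $p$ from every other point of $Z$. If every $r$-tuple from $\mathcal H$, repetitions allowed, has the same joint law under $p$ and $q$, then $p=q$.*

*Proof.* Suppose $\sigma=p-q\ne0$. Since $\sigma^+\le p$, its support $D$ is a nonempty set of fewer than $2^r$ atoms of $p$. Starting from $D$, as long as more than one point remains, choose a member of $\mathcal H$ that is nonconstant on the remaining points and keep its smallest nonempty level set. Each step at least halves their number. After at most $r-1$ steps we obtain a set $E\subset Z$, defined by the values of at most $r-1$ functions, with $E\cap D=\{z\}$.

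For every $H\in\mathcal H$, the set $E\cap\{H\ne H(z)\}$ has $\sigma$-measure zero by hypothesis. It misses $D$, so it also has $\sigma^-$-measure zero. The open sets $\{H\ne H(z)\}$ cover $Z\setminus\{z\}$, and countably many of them suffice. Hence $\sigma^-(E\setminus\{z\})=0$. It follows that $\sigma(E)=\sigma(\{z\})>0$, whereas the hypothesis gives $\sigma(E)=0$. ∎

**Part (a).** For $0\le k<T$, let $\mathcal N_k$ be the class of menus of order $k$ that respect the caps. We claim that, for $1\le k\le T$, if no member of $\mathcal N_{k-1}$ separates $p\in\Delta_s^k$ from $q\in\Delta^k$, then $p=q$.

The claim implies the result. Consider the test menus $W(N,c)$ with $N\in\mathcal N_0\cup\dots\cup\mathcal N_{T-1}$. They respect the caps and the stated size bound. Let $\xi$ be concentrated on a countable dense subset of them, with positive mass at each point, and apply Lemma 1(a).

*Step 1: $k\le2$.* The securities are separating, and by Lemma 3(b) so are the menus $\{S,c\}$. No restriction on $p$ is needed here.

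*Step 2: $k=3$.* Put $a=m_{T-1}$ and $b=m_T$. Let $\bar p=\int y\,dp(y)\in\Delta^2$, and define $\bar q$ likewise. For $A\in\mathcal N_1$ we have $L_{\{A\}}(p)=L_A(\bar p)$, so Step 1 gives $\bar p=\bar q$. This measure is supported on a finite set $D\subset\Delta^1$. Thus both $p$ and $q$ are concentrated on the simplex $Z$ of probability measures on $D$.

Choose a security $S$ with $L_S$ injective on $D$. This is possible because finitely many proper subspaces cannot cover $C(\mathcal X)$. By Lemma 2(a), the functions $H_c=L_{\{S,c\}}$ separate the points of $Z$.

For positive weights, the function $z\mapsto\sum_{h=1}^{b-1}\alpha_h\max\{z,c_h\}$ on $\mathbb R$ is a maximum of at most $b$ affine functions. Composing these with $S$ gives a menu $A\in\mathcal N_1$ with $L_A=\sum_h\alpha_hH_{c_h}$. By Lemma 2(c), any $a$ such combinations have the same joint law under $p$ and $q$, so their sum has the same law too. By Lemma 2(b), any $a(b-1)$ of the functions $H_c$ have the same joint law. Since $s<2^{a(b-1)}$, Lemma 7 gives $p=q$.

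*Step 3: $k\ge4$.* Menus of order $k-1$ are offered at date $t=T-k+2$, where $2\le t\le T-2$. By induction, the functions $L_A$, $A\in\mathcal N_{k-2}$, separate each atom of $p$ from every other point of $\Delta^{k-1}$. By Lemma 2(c), any $m_t$ of them have the same joint law under $p$ and $q$. Since $s<2^{m_t}$, Lemma 7 gives $p=q$.

**Part (b).** Put $j=T-u+1$ and $k=T-t+1$, so that $1\le j<k<T$. Put $e=m_u-1$ and $r=m_te+1$. Then $2^{r-1}\le s$. We also have $2r+1\le s$: use $s\ge9$ if $r\le4$, and $2r+1\le2^{r-1}$ otherwise.

Take two trees of order $j$ that lead with certainty to two different outcomes. Cut the segment between them into $r$ pieces, and form $y_0,\dots,y_r\in\Delta^{j+1}$ by (4.1). Set $z_i^{j+1}=y_i$ and $z_i^{g+1}=\delta_{z_i^g}$.

We claim that, for $j<g\le k$, every menu $N$ of order $g-1$ that respects the caps satisfies $L_N(z_i^g)\le L_N(z_0^g)$ for all $i$, with strict inequality for at most $e$ indices. For $g=j+1$, this follows from (K) and (4.2). For the inductive step, a menu $N$ of order $g$ has
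$$L_N(z_i^{g+1})=\max_{A\in N}L_A(z_i^g).$$
The inequalities pass to the maximum. An element that is optimal at $z_0^g$ attains the same value at all but at most $e$ of the $z_i^g$. This proves the claim.

A menu of order $k$ that respects the caps has at most $m_t$ elements. Together they separate at most $m_te<r$ of the pairs $(z_0^k,z_i^k)$. By Lemma 5, the menu does not separate the parity trees $p\ne q$ of these pairs.

It remains to count atoms. The $y_i$ are supported on the $2r+1$ endpoints and midpoints of the pieces, which lie in $\Delta_s^j$. So every $z_i^g$ lies in $\Delta_s^g$. The trees $z_0^k,\dots,z_r^k$ have at most $2r+1\le s$ atoms in total, so their averages lie in $\Delta_s^k$. Since $p$ and $q$ each have at most $2^{r-1}\le s$ atoms, both lie in $\Delta_s^{k+1}$. By Lemma 1(b), strict incentives fail at date $t-1$. ∎
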